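# Resolution Limits of Blind Image Deblurring under Centered, Arbitrarily Location-Dependent Blur

Claude

*Autonomous unpublished manuscript*

## Abstract

Some blind image deblurring methods allow the point spread function (psf) to change over location. This paper asks how much can then be recovered. We study a flux-conserving model with $n\times n$ pixels and Gaussian noise. Every point of the scene has its own unknown psf, with mean zero and small support. No continuity in location is assumed.

Consider images with separated $C^\beta$ step edges, $\beta\ge2$, and $C^{\beta-1}$ intensities between them. We show that blur of extent $r$ leaves an unresolvable band around the edges whose width is of exact order $r^{2\beta/(\beta+1)}$. A procedure that uses no knowledge of the psfs attains this width, up to a noise term $\sqrt{\log n}/n$. It also adapts to the local blur extent.

For binary images on a black background, with $n^{-\gamma}\le r\le r_0$, $\gamma<1/(\beta+1)$ and $r_0$ a small constant, the limit is set by the symmetry of the psfs. The minimax edge error is of order $r^{N\beta/(N+\beta-1)}$ under $N$-fold rotational symmetry, and $(r/\log n)^\beta$ under circular symmetry. In the last case, blur of fixed extent can be removed consistently, at the same rate as for the least favorable known, location-invariant psf.

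*Keywords:* Adaptation; Blind image deblurring; Edges; Identifiability; Jump regression; Minimax rate; Spatially varying blur.

# 1 Introduction

The blur in a photograph or a micrograph is seldom the same everywhere. Defocus changes with depth, aberrations change across the field, and different objects move in different directions. A general model for the observed image is

$$Z(x)=\int g(u;x)f(x-u)\,du+\varepsilon(x),\tag{1}$$

where $f$ is the true image, $g$ is the psf and $\varepsilon$ is noise. Blind image deblurring (BID) estimates $f$ when $g$ is unknown. If $g$ depends freely on $x$, then a function of four variables is unknown, while only a function of two variables is observed.

Minimax theory for edges is well developed when there is no blur (Korostelev and Tsybakov 1993) and when the degradation is known (Candès and Donoho 2002; Goldenshluger et al. 2006). An unknown location-invariant psf can be estimated from a test pattern (Hall and Qiu 2007). Some features also survive such a psf. Examples are moment invariants under symmetric blur (Flusser et al. 2015, 2023) and the geometry of straight junctions under centered Gaussian mixtures (Sarkar and Baichoo 2026).

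For location-dependent blur, neural networks can estimate smoothly varying psfs (Nguyen et al. 2026), and jump regression methods avoid estimating the psf (Kang and Qiu 2014; Qiu and Kang 2015; Kang 2020). To our knowledge, the consistency results for the latter need the blur extent to shrink, and no matching lower bounds are available. Kang, Mukherjee and Qiu (2018) restore edges by local pixel clustering, on the grounds that blur hardly changes a flat intensity surface. They give no error bound for the restored image. They also find that their method can damage regions with little blur, and they pose adaptation to the blur extent as an open problem.

This paper determines the attainable resolution when the psf changes arbitrarily over location. We use a dual form of the observation of Kang, Mukherjee and Qiu: *if the light of each point is spread around that point with mean zero, then the integral of the image against any affine function is unchanged.* Smooth local averages are therefore almost unchanged. This leads to a locally adaptive procedure for gray-level images with smooth, separated edges. Rotational symmetry preserves further integrals, and these improve the resolution of binary images on a black background. In both settings we prove matching lower bounds for the effect of blur. Most of them come from two different scenes whose blurred images are exactly equal.

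Section 2 describes the model and the procedures. Section 3 states the results, and Section 4 discusses their limitations. Proofs are in the appendix.

# 2 Methodology

The model is specified in Subsection 2.1. Subsections 2.2 and 2.3 treat gray-level and binary images, respectively.

## 2.1 Model

Identify the plane with $\mathbb C$, and let $B(x,s)$ be the disc with center $x$ and radius $s$. Each point $y$ of the scene has a psf $g_y$, which is a probability measure depending measurably on $y$. The blurred image is the measure $b$ defined by

$$\int h\,db=\iint f(y)\,h(y+u)\,g_y(du)\,dy.\tag{2}$$

For densities, this is (1) with $g(u;x)=g_{x-u}(u)$. It is the flux-conserving model used in astronomy (Lauer 2002; Eberle et al. 2026). The examples of Kang, Mukherjee and Qiu (2018) normalize the psf at the receiving pixel instead. That convention is discussed in Subsection 3.3.

We assume that

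$$\int u\,g_y(du)=0,\qquad g_y\{|u|\le r(y)\}=1,\tag{3}$$

where the unknown function $r(\cdot)\le1/27$ is the *blur extent*. Some centering is necessary, because otherwise the psf could simply translate the scene.

Divide $\Omega=[-1/2,1/2]^2$ into $n^2$ square pixels $Q_{ij}$ with centers $x_{ij}$. We observe

$$Z_{ij}=n^2b(Q_{ij})+\varepsilon_{ij},$$

where the $\varepsilon_{ij}$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is fixed and unknown.

The space $C^a$ has the usual Hölder norm, with Lipschitz derivatives of order $a-1$ when $a$ is an integer. Fix $\beta\ge2$, $0<\rho\le1/20$ and $L\ge3$. Let $\mathcal D$ consist of the nonempty compact sets $D\subset B(0,1/3)$ such that each $z\in\partial D$ has a unit normal $\nu(z)$ with the following properties.

- **(C1)** The open discs of radius $\rho$ about $z-\rho\nu(z)$ and $z+\rho\nu(z)$ lie in $D$ and $D^c$, respectively.
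- **(C2)** Take orthonormal coordinates $(u,t)$ at $z$ whose $t$-axis is within angle $\pi/8$ of $\nu(z)$. In the square $|u|,|t|\le\rho/4$, the set $D$ equals $\{t\le\varphi(u)\}$, where $\|\varphi\|_{C^\beta}\le L$.

These sets may have several components and holes. We take $L$ large enough that $\mathcal D$ contains all sufficiently small $C^\beta$ perturbations of the discs of radius $1/10$ in $B(0,0.3)$.

The image class $\mathcal F$ consists of the functions $f=f_1\mathbf 1_D+f_0\mathbf 1_{D^c}\ge0$ such that $D\in\mathcal D$, both $f_0$ and $f_1$ have $C^{\beta-1}(\mathbb R^2)$ norm at most $L$, and $|f_1-f_0|\ge1/L$ on $\partial D$.

## 2.2 Proposed BID Method for Gray-Level Images

Let $\mathcal H(x,s)$ be the set of $C^2$ functions $h$ supported in $B(x,s)$ whose Hessian satisfies $\|\nabla^2h\|\le s^{-2}$. The local discrepancy between the data and a candidate image $f'$ is

$$T(f';x,s)=\sup_{h\in\mathcal H(x,s)}\Big|n^{-2}\sum_{i,j}Z_{ij}h(x_{ij})-\int f'h\Big|.$$

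Blur of extent $r$ contributes $O(r^2)$ to $T$ at every scale $s\ge r$. Moving an edge by $s^\beta$ along a length $s$ contributes order $s^{\beta+1}$. We therefore use a tolerance of order $s^{\beta+1}$ and refine the scale for as long as the data allow. This follows the ideas of Lepski (1990) and of multiresolution constraints (Davies and Kovac 2001).

Put $A=2\pi L\,3^{\beta+1}+1$ and $s_j=2^{-j}s_0$ for $0\le j\le\log_2n$. The constant $s_0=s_0(\beta,\rho,L)$ is given by Lemma 2.

**Proposed Blind Image Deblurring Procedure**

1. At a given point $x$, find the largest $j$ for which some $f'\in\mathcal F$ satisfies $T(f';x,s_i)\le As_i^{\beta+1}$ for all $i\le j$.
2. Choose any such $f'$. If no $j$ qualifies, choose any $f'\in\mathcal F$.
3. Set $\hat f(x)=f'(x)$.

The procedure does not use the psfs, their extents, or $\sigma$.

## 2.3 Proposed BID Method for Binary Images

Now let $f=\mathbf 1_D$, so that the background is black and the gray level of the object is known. For $2\le N\le\infty$, let $\mathcal G_N(r)$ consist of the families $(g_y)$ supported in $\{|u|\le r\}$ whose complex moments satisfy

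$$\int u^k g_y(du)=0,\qquad1\le k<N.$$

Thus $\mathcal G_2(r)$ allows all centered psfs. The class $\mathcal G_N(r)$ allows all psfs invariant under rotation by $2\pi/N$, such as defocus through a regular $N$-sided aperture. The class $\mathcal G_\infty(r)$ allows all circularly symmetric psfs.

Call $E\in\mathcal D$ *$r'$-compatible* if some member of $\mathcal G_N(r')$ blurs $\mathbf 1_E$ into a measure $b'$ such that

$$\Big|n^{-2}\sum_{Q_{ij}\subset S}Z_{ij}-b'(S)\Big|\le\frac{\log n}{n}$$

for every rectangle $S$ of pixels. Find the smallest dyadic $r'\in[1/n,1]$ that admits a compatible set, and let $\hat D$ be any such set. If there is none, $\hat D$ is arbitrary.

The error is measured by

$$d(D,E)=\sup_{z\in D\triangle E}\max\{\operatorname{dist}(z,\partial D),\operatorname{dist}(z,\partial E)\}.$$

This metric is the larger of the Hausdorff distances between the sets and between their complements.

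# 3 Resolution Limits

Let $\mathcal E$ be the event that, for every rectangle of pixels, the sum of its $k$ noise terms is at most $4\sigma\sqrt{k\log n}$ in absolute value. A union bound gives $P(\mathcal E)\ge1-2n^{-4}$. Positive constants $c$ and $C$ depend only on $\beta,\rho,L,\sigma$, and on $N$ and $\gamma$ where these appear.

## 3.1 Gray-Level Images

Define

$$\ell(x)=\sup_y\{r(y)^{2/(\beta+1)}-|x-y|\},\qquad \ell_n(x)=\ell(x)+\Big(\frac{\sqrt{\log n}}n\Big)^{1/\beta}.$$

The function $\ell$ is the smallest 1-Lipschitz majorant of $r^{2/(\beta+1)}$.

**Theorem 1.** *Assume the model of Subsection 2.1, with $n\ge2$.*

*(a) Let $f\in\mathcal F$, and let the psfs satisfy (3). On $\mathcal E$, simultaneously for all $|x|\le2/5$,*

$$\operatorname{dist}(x,\partial D)>C\ell_n(x)^\beta\quad\Longrightarrow\quad|\hat f(x)-f(x)|\le C\ell_n(x)^{\beta-1}.$$

*(b) Suppose that $r^{2/(\beta+1)}$ is 1-Lipschitz, $|x|\le1/4$ and $r(x)>0$. Each of the following holds for some pair $f,f'\in\mathcal F$ that have identical blurred images under two families of circularly symmetric psfs satisfying (3).*

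- *The point $x$ is at distance at least $c\,\ell(x)^\beta$ from the edges of both images, and $|f(x)-f'(x)|=1$.*
- *The point $x$ is at distance at least $1/20$ from the edges of both images, and $|f(x)-f'(x)|\ge c\,\ell(x)^{\beta-1}$.*

Under the Lipschitz condition in (b), the exact local cost of blur is therefore $r(x)^{2\beta/(\beta+1)}$ in edge position and $r(x)^{2(\beta-1)/(\beta+1)}$ in intensity. No number of pixels reduces it. By comparison, thresholding halfway between two gray levels locates a straight edge at the median of the projected psf. Under (3) alone, this can be wrong by order $r$.

Part (a) provides, in model (2), the adaptation asked for by Kang, Mukherjee and Qiu (2018). Where $\ell(x)$ is smaller than the noise term, the intensity bound is the optimal uniform rate for denoising an unblurred $C^{\beta-1}$ surface (Stone 1982). For $\beta=2$, blur as wide as $n^{1/4}$ pixels leaves a band of only $O(\sqrt{\log n})$ pixels.

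## 3.2 Binary Images

Theorem 1(b) shows that symmetry of the psfs does not help over the whole class $\mathcal F$. For binary images, each further order of symmetry improves the rate. Define

$$\psi_N=r^{N\beta/(N+\beta-1)}\quad(N<\infty),\qquad\psi_\infty=(r/\log n)^\beta.$$

**Theorem 2.** *Let $2\le N\le\infty$ and $0<\gamma<1/(\beta+1)$. There are constants $r_0>0$ and $n_0$ such that the following hold for $n\ge n_0$ and $n^{-\gamma}\le r\le r_0$.*

*(a) If $f=\mathbf 1_D$ with $D\in\mathcal D$, and the psfs belong to $\mathcal G_N(r)$, then $d(\hat D,D)\le C\psi_N$ on $\mathcal E$.*

*(b) If $N<\infty$, there are $D_\pm\in\mathcal D$ with $d(D_+,D_-)\ge c\psi_N$ that have identical blurred images under two families of $N$-fold symmetric psfs of extent at most $r$.*

*(c) There is a circularly symmetric, location-invariant psf of extent at most $r$, depending on $n$ and $r$, with the following property. For every estimator $\tilde D$, even one that knows this psf,*

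$$\sup_{D\in\mathcal D}P\{d(\tilde D,D)\ge c\psi_\infty\}\ge1/3.$$

Thus $\psi_N$ is the minimax rate, and it is attained without knowing $r$. Table 1 lists some cases.

*Table 1: Minimax edge error in Theorem 2 when $\beta=2$.*

| psfs | centered | 4-fold | 6-fold | $N$-fold | circular |
|---|---|---|---|---|---|
| error | $r^{4/3}$ | $r^{8/5}$ | $r^{12/7}$ | $r^{2N/(N+1)}$ | $(r/\log n)^2$ |

For fixed $r\le r_0$, consistent deblurring over $\mathcal G_N(r)$ is possible if and only if $N=\infty$. In that case, ignorance of the psf and its arbitrary variation together cost only a constant factor in the worst-case error. A particular known psf may still permit a faster rate.

The upper bounds for $N\ge3$ use the logarithmic potential of the image. Circular blur preserves this potential away from the object, by Newton's theorem, and $N$-fold blur nearly preserves it. Related moment identities for location-invariant blur appear in Flusser et al. (2015). Recovering a body from its potential is a classical problem with logarithmic stability (Novikov 1938; Isakov 1990). We need estimates that are sharp in $r$ and allow holes, and we prove them directly. Highly oscillatory perturbations are a standard source of instability (e.g., Mandache 2001). The additional work in (b) is to construct psfs that hide such a perturbation exactly.

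## 3.3 Role of the Background and the Normalization

In parts (b) and (c) below, *pixel-normalized* blur means $b(x)=\int f(x-u)\,g(du;x)$, where each $g(\cdot;x)$ is a probability measure on $\{|u|\le r\}$.

**Proposition 1.** *Let $0<r\le1/27$ be constant.*

*(a) In model (2), there are $D_\pm\in\mathcal D$ with $d(D_+,D_-)\ge cr^{2\beta/(\beta+1)}$ such that the images $1+\mathbf 1_{D_\pm}$ have identical blurred images under two families of circularly symmetric psfs of extent at most $r$.*

*(b) Suppose the blur is pixel-normalized, with densities that are even in $u$, are $C^2$ in $x$, and satisfy $\int\sup_x\|\nabla_x^jg(u;x)\|\,du\le L$ for $j=0,1,2$. Then Theorem 1(a) holds with $\ell\equiv r^{2/(\beta+1)}$.*

*(c) Under pixel-normalized, circularly symmetric blur that varies arbitrarily, concentric discs of radii $R=1/10$ and $(R^2+r^2/6)^{1/2}$ can have identical blurred images.*

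The consistency in Theorem 2 thus fails if the background is bright or the blur is pixel-normalized. The order $r^2$ in (c) reflects the familiar displacement of a blurred edge by its curvature (Merriman et al. 1994).

# 4 Concluding Remarks

We have found the resolution limits imposed by centered, flux-conserving blur that changes arbitrarily over location, for images with smooth and separated edges. For small extents, these limits are far below the blur extent itself. For gray-level images they can be attained with local adaptation. For binary images on a black background they are governed by the order of rotational symmetry.

Several questions remain. First, both procedures search over nonconvex classes, and we give no efficient algorithm or numerical study. Second, they require $\beta,\rho,L$ and, in the binary case, $N$. Third, we do not claim that the term $\sqrt{\log n}/n$ in the band width of Theorem 1 is optimal. Fourth, the binary procedure is shown to adapt only to the largest blur extent. Finally, corners, junctions and psfs with unbounded support are not covered.

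# Appendix

## A Elementary Tools

*Summation by parts.* For a compactly supported $C^2$ function $h$ and any array $(a_{ij})$,

$$\sum_{i,j}a_{ij}h(x_{ij})=\int\partial_1\partial_2h(z)\sum_{x_{ij}\le z}a_{ij}\,dz,\tag{4}$$

where the order is coordinatewise.

*Local polynomial approximation.* Let $v$ have bounded $C^a$ norm on a ball of radius $s\le1$ in dimension $k\in\{1,2\}$. Let $B'$ be a sub-ball of radius at least $cs$. Then, on the larger ball,

$$\sup|v|\le C\Big(s^a+s^{-k}\sup_h\Big|\int vh\Big|\Big),\tag{5}$$

where $h$ ranges over $C^2$ functions supported in $B'$ with $\|\nabla^2h\|\le s^{-2}$. To see this, replace $v$ by its Taylor polynomial, with error $O(s^a)$. Then rescale and use the equivalence of norms on polynomials of bounded degree.

*Geometry.* By (C1), $|\varphi(u)|\le u^2/\rho$ when the $t$-axis is $\nu(z)$. Also, each point of $D$ lies in a closed disc of any prescribed radius at most $\rho$ that is contained in $D$. The same holds for $\overline{D^c}$. By (C2), for every $p$ and all $t,\delta\le\rho/20$,

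$$\operatorname{area}\{z\in B(p,t):\operatorname{dist}(z,\partial D)\le\delta\}\le C\delta t.\tag{6}$$

*Splitting a signed kernel.* Let $K$ be a probability density, and let $\kappa$ be real with $\int\kappa=0$ and $\|\kappa\|_1\le2$. Then $\kappa$ is the difference of the two probability densities

$$\kappa_\pm+(1-\|\kappa\|_1/2)K.\tag{7}$$

These inherit any rotational symmetry and any support bound shared by $\kappa$ and $K$.

**Lemma 1.** *Let $m$ be bounded and supported in $B(p_0,s)$, with $\int_{B(p,t)}|m|\le C\delta t$ for all $p$ and all $t\le s$. Put $V(p)=(2\pi)^{-1}\int\log(|p-z|/s)\,m(z)\,dz$. Then, for $p,p'\in B(p_0,2s)$,*

$$|V(p)|\le C\delta s,\qquad|V(p)-V(p')|\le C\delta\sqrt{s|p-p'|}.$$

*Proof.* Summing over dyadic annuli gives $\int|p-z|^{-1/2}|m(z)|\,dz\le C\delta\sqrt s$. Now use $|\log t|\le Ct^{-1/2}$ for $t\le3$, and $|\log t-\log t'|\le\{|t-t'|/\min(t,t')\}^{1/2}$. ∎

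## B Technical Details

### B.1 Gray-level images

**Lemma 2.** *There are $s_0\le\rho/20$ and $C$, depending only on $\beta,\rho,L$, with the following property. Suppose $f,f'\in\mathcal F$, $s\le s_0$, and*

$$\Big|\int(f-f')h\Big|\le2As^{\beta+1}\quad\text{for all }h\in\mathcal H(x,s).\tag{8}$$

*Then either $|f(x)-f'(x)|\le Cs^{\beta-1}$, or $x$ is within $Cs^\beta$ of the edges of both images.*

*Proof.* Let $\partial D$ and $\partial E$ be the edges of $f$ and $f'$. If neither meets $B(x,s/4)$, apply (5) to $f-f'$ on that disc. Otherwise, by symmetry, assume that $z\in\partial D$ and $|z-x|\le s/4$. Use coordinates $(u,t)$ at $z$ with $t$-axis $\nu(z)$, so that $\partial D$ is the graph of $\varphi$.

*Step 1: the two edges are roughly aligned.* Fix a small absolute constant $\eta>0$. We claim that $\partial E$ meets $B(z',\eta s)$ for every $z'\in\partial D\cap B(x,3s/4)$.

If not, $f'$ is Lipschitz on that disc. Take two equal nonnegative bumps on the discs of radius $\eta s/2$ about $z'\pm(\eta s/2)\nu(z')$. Scale them so that each has integral $cs^2$ and their difference $h$ lies in $\mathcal H(x,s)$. The two discs are on opposite sides of $\partial D$. Hence $|\int fh|\ge cs^2(1/L-Cs)$, while $|\int f'h|\le Cs^3$. For small $s_0$, this contradicts (8).

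Apply the claim at $z$ and at $(s/4,\varphi(s/4))$. We obtain two points of $\partial E$ whose chord has slope $O(\eta)+O(s)$. By (C1), the tangent to $\partial E$ at the first point is within angle $O(s)$ of this chord. By (C2), $\partial E$ is therefore, within $B(x,s)$, the graph of a function $\tilde\varphi$ with bounded $C^\beta$ norm. Choosing first $\eta$ and then $s_0$ small gives $|\varphi|,|\tilde\varphi|\le s/20$ for $|u|\le2s$.

*Step 2: the intensities are close.* Let $f^\pm$ and $f'^\pm$ be the smooth pieces above and below the respective graphs. The discs of radius $s/8$ about $(0,\pm s/4)$ lie in $B(x,s)$ and avoid both edges. By (5) and (8), $|f^\pm-f'^\pm|\le Cs^{\beta-1}$ on $B(x,s)$. So, almost everywhere on this disc,

$$f-f'=J\,(\mathbf 1_{t<\varphi(u)}-\mathbf 1_{t<\tilde\varphi(u)})+O(s^{\beta-1}),$$

where $J=f^--f^+=J(z)+O(s)$ and $|J(z)|\ge1/L$.

*Step 3: the edges are close.* Let $\mu=\varphi-\tilde\varphi$, and let $\|\mu\|$ be its maximum modulus on $|u|\le s/3$. In (8), take $h=cH(u/s)W(t/s)$. Here $H$ and $W$ are supported in $[-1/3,1/3]$, $|H''|\le1$, and $W$ is a fixed smooth function equal to 1 on $[-1/20,1/20]$. This gives

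$$\Big|\int H(u/s)\mu(u)\,du\Big|\le C(s^{\beta+1}+s^2\|\mu\|).$$

By (5), $\|\mu\|\le C(s^\beta+s\|\mu\|)$. Hence $\|\mu\|\le Cs^\beta$ for small $s_0$.

If $x$ lies on or between the graphs, the second alternative of the lemma holds. Otherwise, Step 2 gives the first. ∎

**Lemma 3.** *Let $B$ be a closed disc or the whole plane. Let $f,f'\ge1/2$ be bounded, with $f-f'=\Delta w$ in distributions. Suppose that $w$ vanishes outside $B$ and $|w|\le c\,r_*^2$, where $c$ is a small absolute constant. Then $f$ and $f'$ have identical blurred images under two families of circularly symmetric psfs, of extent at most $r_*$ on $B$ and zero elsewhere.*

*Proof.* Let $K$ be a fixed smooth radial density rescaled to $B(0,r_*)$, so that $\|\Delta K\|_1\le Cr_*^{-2}$. By (7), write $2w(y)\Delta K=q'_y-q_y$ with radial probability densities $q_y,q_y'$. For $y\in B$, put

$$g_y=K+\frac{q_y-K}{2f(y)},\qquad g'_y=K+\frac{q'_y-K}{2f'(y)}.$$

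These are convex combinations of probability densities. Outside $B$ we have $f=f'$ almost everywhere, and we apply no blur there. The two blurred images differ by $(f-f')*K-w*\Delta K=0$. ∎

***Proof of Theorem 1.*** (a) Let $\ell_n(x)\le s\le s_0$ and $h\in\mathcal H(x,s)$. We bound three contributions to $T(f;x,s)$.

A source $y$ affects $\int h\,db-\int hf$ only if $|y-x|\le s+r(y)$. For such $y$, put $\lambda=r(y)^{2/(\beta+1)}$. Then

$$\lambda\le\ell(x)+|x-y|\le2s+r(y).$$

Also $r(y)\le\lambda/3$, because $r(y)\le1/27$. Hence $\lambda\le3s$, $|y-x|\le2s$ and $r(y)^2\le(3s)^{\beta+1}$. Taylor's formula and (3) now give

$$\Big|\int h\,db-\int hf\Big|\le2\pi L(3s)^{\beta+1}.$$

The same argument with $2s$ in place of $s$ gives $b(B(x,2s))\le Cs^2$. Since $|\nabla h|\le1/s$ and $s\ge1/n$, moving the mass of each pixel to its center changes $\int h\,db$ by at most $Cs/n$.

For the noise, apply (4) to the pixels whose centers lie in the square circumscribing $B(x,s)$. On $\mathcal E$, the noise contributes at most $Cs\sqrt{\log n}/n$.

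It follows that $T(f;x,s)\le As^{\beta+1}$ whenever $C_1\ell_n(x)\le s\le s_0$, for some constant $C_1\ge1$.

If $C_1\ell_n(x)>s_0$, the assertion is trivial, because $f$ and $\hat f$ take values in $[0,L]$. Otherwise, choose $s_j\in[C_1\ell_n(x),2C_1\ell_n(x))$. The true image passes the tests at $s_0,\dots,s_j$, so the selected image $f'$ passes the test at $s_j$. Thus (8) holds at that scale, and Lemma 2 gives the result.

(b) Put $s=\rho\,\ell(x)/10$ and $r_*=(\ell(x)/2)^{(\beta+1)/2}$. Then $r(y)\ge r_*$ on $B(x,s)$, and $r_*^2\asymp s^{\beta+1}$. Let $\eta>0$ be a small constant.

Choose a disc $D$ of radius $1/10$ in $B(0,0.3)$ at distance $\eta s^\beta$ from $x$. Obtain $E$ by pushing its boundary outward near $x$ by a smooth bump of height $2\eta s^\beta$ and half-width $s/4$. Then $E\in\mathcal D$ and $x\in E\setminus D$. The distance from $x$ to each boundary is at least $c\eta s^\beta$.

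The function $m=\mathbf 1_D-\mathbf 1_E$ is supported in $B(x,s/2)$. By (6) and Lemma 1, its potential satisfies $|V|\le C\eta s^{\beta+1}$ on $B(x,2s)$. Let $\chi$ be a smooth cutoff at scale $s$, supported in $B(x,s)$ and equal to 1 on $B(x,2s/3)$. Then

$$\Delta(\chi V)=m+v,\qquad v=2\nabla\chi\cdot\nabla V+V\Delta\chi.$$

Since $V$ is harmonic outside $B(x,s/2)$, interior estimates give $|\nabla^jv|\le C_j\eta s^{\beta-1-j}$ for every $j$. Hence $\|v\|_{C^{\beta-1}}\le C\eta$. For small $\eta$, the images $f=1+\mathbf 1_D$ and $f'=1+\mathbf 1_E-v$ belong to $\mathcal F$ and satisfy Lemma 3 with $w=\chi V$. Their values at $x$ are 1 and 2.

For the second pair, choose the disc $D$ with $\operatorname{dist}(x,\partial D)\ge1/20$. Let $w=\eta s^{\beta+1}\chi_1((\cdot-x)/s)$, where $\chi_1$ is smooth, is supported in the unit disc, and has $\Delta\chi_1(0)\ne0$. Apply Lemma 3 to $f=1+\mathbf 1_D$ and $f'=f-\Delta w$. ∎

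### B.2 Binary images: upper bounds

For distinct $D,E\in\mathcal D$, write

$$\delta=d(D,E),\quad s=\delta^{1/\beta},\quad m=\mathbf 1_D-\mathbf 1_E,$$

$$U(p)=\frac1{2\pi}\int\log|p-z|\,m(z)\,dz,\qquad M=\max_{|p|\le1}|U(p)|.$$

Fix a smooth $\chi_0\ge0$, supported in the unit disc and equal to 1 on $B(0,1/2)$. The next lemma shows that the difference between two nearby sets is visible in the potential at distance of order $s$ outside both of them. This distance is much larger than $\delta$.

**Lemma 4.** *There are positive constants $\delta_0,c_1,c_2$ such that the following hold when $\delta\le\delta_0$.*

*(i) For some $z_0\in\partial D\cup\partial E$, the function $\chi=\chi_0((\cdot-z_0)/(c_1s))$ satisfies $|\int\chi m|\ge cs^{\beta+1}$. Consequently, $M\ge cs^{\beta+1}$.*

*(ii) We have $\delta\le c_2s/2$. Either $M$ is attained on $|p|=1$, or $|U(q)|\ge M/2$ at a point $q=z+c_2s\,\nu(z)$ with $z\in\partial D$.*

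*Proof.* (i) By symmetry, assume that $\operatorname{dist}(z_*,\partial D)=\delta$ for some $z_*\in\overline{D\triangle E}$. Then $z_*=z_0\pm\delta\nu$, where $z_0\in\partial D$ and $\nu=\nu(z_0)$.

With the plus sign, $z_*\in E$. The open disc $B(z_0+\rho\nu,\rho-\delta)$ misses $E$, by the definition of $\delta$, and has $z_*$ on its boundary. So $z_*\in\partial E$. The inner disc of $E$ at $z_*$ must be tangent to this disc, and hence the normal of $E$ at $z_*$ is $\nu$. With the minus sign, the same argument applies to the complements.

Both boundaries are therefore graphs over the tangent line at $z_0$. Their difference $\mu$ has bounded $C^\beta$ norm and satisfies $|\mu(0)|=\delta$. Also $|\mu|\le C\delta$ on $|u|\le\rho/8$, because the points between the graphs lie in $D\triangle E$.

On any interval of length $s$, the function $\mu$ is within $Cs^\beta=C\delta$ of its Taylor polynomial. That polynomial is thus bounded by $C\delta$, which gives $|\mu'|\le C\delta/s$. So, for small $c_1$, the function $\mu$ has constant sign and $|\mu|\ge\delta/2$ on $|u|\le c_1s$.

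It follows that $m$ has one sign on the support of $\chi$. For small $\delta_0$, the region between the graphs over $|u|\le c_1s/4$ lies where $\chi=1$. Therefore $|\int\chi m|\ge c_1s\delta/4$. Finally,

$$\Big|\int\chi m\Big|=\Big|\int U\Delta\chi\Big|\le M\|\Delta\chi_0\|_1.$$

(ii) The function $U$ is continuous, and it is harmonic off $\overline{D\triangle E}$. If $M$ is not attained on the unit circle, the maximum principle gives $|U(p_0)|=M$ for some $p_0\in\overline{D\triangle E}$.

Let $V$ be the potential in Lemma 1 of $m\mathbf 1_{B(p_0,s)}$. That lemma applies by (6). The function $U-V$ is harmonic in $B(p_0,s)$, and by (i) it is bounded there by $M+C\delta s\le CM$. The interior gradient estimate and Lemma 1 give

$$|U(p)-U(p_0)|\le CM\sqrt{|p-p_0|/s},\qquad|p-p_0|\le s/2.$$

Choose $c_2\le1/4$ with $C\sqrt{2c_2}\le1/2$. Since $\delta/s=\delta^{1-1/\beta}$, we may reduce $\delta_0$ so that $\delta\le c_2s/2$. Take $z\in\partial D$ within $\delta$ of $p_0$. Then $|q-p_0|\le2c_2s$, and so $|U(q)|\ge M/2$. ∎

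**Lemma 5.** *Let $U$ be harmonic with $|U|\le M$ in a disc of radius $\rho_1$. Suppose that $|U|\le\epsilon\le M/4$ on the concentric disc of radius $\rho_1-w$, where $0<w\le\rho_1/4$. If $|U(q)|\ge M/2$ at a point $q$ inside the disc at distance $t>0$ from its boundary, then $t\le32w/\log(M/\epsilon)$.*

*Proof.* Necessarily $t<w$. The function $F=\partial_1U-i\partial_2U$ is holomorphic. Gradient estimates give $|F|\le2M/t$ at radius $\rho_1-t$, and $|F|\le2\epsilon/w\le2\epsilon/t$ at radius $\rho_1-2w$. By Hadamard's three-circle theorem, at each intermediate radius $\rho_1-t-\tau$,

$$|F|\le(2M/t)(\epsilon/M)^{\tau/(4w)}.$$

Integrating inward from $q$ to radius $\rho_1-w$ gives

$$\frac M2\le\epsilon+\frac{8Mw}{t\log(M/\epsilon)}.$$

The claim follows because $\epsilon\le M/4$. ∎

***Proof of Theorem 2(a).*** On $\mathcal E$, for large $n$, the true set is compatible at the dyadic value in $[r,2r)$. Put $E=\hat D$, and rename $2r$ as $r$. Then $\mathbf 1_D$ and $\mathbf 1_E$ have blurred images $b$ and $b'$, under members of $\mathcal G_N(r)$, that differ by at most $2\log n/n$ on every rectangle of pixels. For small $r_0$, both are supported in $B(0,2/5)$. We may assume that $D\ne E$.

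*Step 1: passing from pixels to test functions.* Suppose that $h$ is supported in the interior of $\Omega$ and that, for some $p$,

$$\|\nabla^jh(z)\|\le C(r+|z-p|)^{-j},\qquad j=1,2.$$

Then

$$\Big|\int h\,d(b-b')\Big|\le C\epsilon_n,\qquad\epsilon_n=(\log n)^2/n.\tag{9}$$

Indeed, every pixel reached by a source $y$ lies within $3r$ of $y$. Moving mass to the pixel centers therefore costs at most

$$Cn^{-1}\int_{D\cup E}|y-p|^{-1}dy\le C/n.$$

The remaining sum is bounded by (4), since $\int|\partial_1\partial_2h|\le C\log n$.

*Step 2: $\delta\le\delta_0$.* Otherwise, some $z\in D\triangle E$ is farther than $\delta_0$ from one boundary, say $\partial D$. By (C1), $z$ lies in a closed disc of radius $\delta_0/2$ whose interior is on the same side of $\partial E$ as $z$. On this interior, $m$ is identically $1$ or identically $-1$.

A fixed bump $h$ on that disc has $|\int hm|\ge c$. But (2) and (9) give $|\int hm|\le C(\epsilon_n+r)$. This is impossible for small $r_0$ and large $n$. So Lemma 4 applies.

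*Step 3: $N=2$.* If $c_1s<r$, then $\delta\le Cr^\beta\le C\psi_2$. Otherwise, apply (9) and Taylor's formula to the function $\chi$ of Lemma 4(i). This gives $cs^{\beta+1}\le C(\epsilon_n+r^2)$. Since $\gamma<1/(\beta+1)$, we have $\epsilon_n=o(r^{\beta+1})$. Hence $s^{\beta+1}\le Cr^2$, as required.

*Step 4: the exterior potential when $N\ge3$.* Let $|p|\le1$ and $t=\operatorname{dist}(p,D\cup E)\ge2r$. For $y\in D\cup E$ and $|u|\le r$,

$$\log|p-y-u|=\log|p-y|-\operatorname{Re}\sum_{k\ge1}\frac{u^k}{k(p-y)^k}.$$

Integration against a psf removes the terms with $k<N$. The remaining terms sum to at most $(r/|p-y|)^N$ in absolute value.

Apply (9) to $z\mapsto\log|p-z|$, smoothed within $B(p,r)$ and multiplied by a fixed cutoff equal to 1 on $B(0,2/5)$. Neither change affects its values on the supports of $b$ and $b'$. Integrating over $y$ gives

$$|U(p)|\le C(\epsilon_n+r^Nt^{2-N}),\tag{10}$$

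where the second term is absent if $N=\infty$.

*Step 5: $3\le N<\infty$.* If $c_2s<4r$, then $\delta\le Cr^\beta\le C\psi_N$. Otherwise, either alternative in Lemma 4(ii) provides a point where $|U|\ge M/2$ and whose distance from $D\cup E$ is at least $c_2s/2$. By Lemma 4(i) and (10),

$$cs^{\beta+1}\le C(\epsilon_n+r^Ns^{2-N}).$$

Here $\epsilon_n=o(s^{\beta+1})$. Hence $s^{N+\beta-1}\le Cr^N$, which is $\delta\le C\psi_N$.

*Step 6: $N=\infty$.* We may assume that $s\ge r/\log n$. Let $\epsilon=C\epsilon_n$ be the bound in (10). By Lemma 4(i), for large $n$,

$$M/\epsilon\ge n^{\{1-\gamma(\beta+1)\}/2}.$$

So $M$ is not attained on the unit circle, and Lemma 4(ii) provides $z$ and $q$.

The open disc $B(z+\rho\nu(z),\rho-\delta)$ misses $D\cup E$. Its concentric disc of radius $\rho-\delta-2r$ satisfies $|U|\le\epsilon$, by (10). Apply Lemma 5 with $w=2r$ and $t=c_2s-\delta\ge c_2s/2$. It gives $s\le Cr/\log n$. ∎

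### B.3 Binary images: lower bounds

Let $R=1/10$. For an integer $k\ge2$ and a small constant $\eta>0$, put $a=\eta k^{-\beta}$ and

$$D_\pm=\{te^{i\theta}:0\le t\le R\pm a\cos k\theta\},\qquad m=\mathbf 1_{D_+}-\mathbf 1_{D_-}.$$

For small $\eta$, these sets are convex and belong to $\mathcal D$. Comparing their supporting lines at $\theta=0$ gives $d(D_+,D_-)\ge2a$.

Rotation by $\pi/k$ changes the sign of $m$. On each circle about the origin, $m$ has angular variation at most $4k$. Hence, with convergence in $L^2$,

$$m(te^{i\theta})=\operatorname{Re}\sum_{j\in\{k,3k,5k,\dots\}}m_j(t)e^{-ij\theta},\qquad|m_j(t)|\le\frac{Ck}j\,\mathbf 1_{|t-R|\le a}.\tag{11}$$

***Proof of Theorem 2(b).*** Take $k=\lceil r^{-N/(N+\beta-1)}\rceil$. Then $a\asymp\eta\psi_N$ and $a\le\eta r$. For small $r_0$, we have $k\ge2N$. We shall cancel $m$ by changing only the psfs in the disc $B_0=\{|y|\le R-a\}$, which is contained in both sets.

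*Step 1: move the difference into $B_0$.* Write $\langle z\rangle$ for the unit mass at $z$, and put $\zeta=e^{2\pi i/N}$. For a unit vector $e$, the signed measure

$$\Pi_{\tau,e}=\sum_{l=0}^{N-1}\langle\tau e\zeta^l\rangle-N\langle0\rangle$$

is $N$-fold symmetric and has total mass zero. For a measure $\mu$ on the annulus $||z|-R|\le a$, define

$$\mathcal T\mu=\operatorname*{ave}_{r/8\le\tau\le r/4}\int\Big\{N\langle z-\tau e_z\rangle-\sum_{l=1}^{N-1}\langle z-\tau e_z+\tau e_z\zeta^l\rangle\Big\}\mu(dz),$$

where $e_z=z/|z|$. The operator $\mathcal T$ commutes with rotations, and it increases total variation by a factor of at most $2N$. Moreover,

$$|z-\tau e_z+\tau e_z\zeta^l|^2=|z|^2-2\tau(|z|-\tau)\{1-\cos(2\pi l/N)\}.$$

So every point is moved inward by at least $cr$. For small $\eta$ and $r_0$, the measure $\mathcal T\mu$ is supported in $R/2\le|z|\le R-a$.

The substitution $y=z-\tau e_z$ gives

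$$m-\mathcal Tm=\int\pi_y(\cdot-y)\,dy,\qquad\pi_y=\operatorname*{ave}_\tau\;m(y+\tau e_y)\Big(1+\frac\tau{|y|}\Big)\Pi_{\tau,e_y}.\tag{12}$$

Here $\pi_y=0$ outside $B_0$. For fixed $y$, the values of $\tau$ that contribute have total length at most $2a$. Thus $\pi_y$ has total variation at most $Ca/r\le C\eta$.

*Step 2: write $\mathcal Tm$ as an $N$th derivative.* Let $\partial=(\partial_1-i\partial_2)/2$. We construct a function $v$ supported in $B_0$ such that

$$\mathcal Tm=\operatorname{Re}\,\partial^Nv,\qquad|v|\le Cak^{1-N}.\tag{13}$$

Since $\mathcal T$ commutes with rotations, it maps the $j$th term of (11) to a measure $e^{-ij\theta}\lambda_j(dt)\,t\,d\theta$. Here $\lambda_j$ is supported in $[R/2,R-a]$ and has total variation $\|\lambda_j\|\le Cak/j$.

For an integer $q\ge0$ and a finite measure $\lambda$ on $(0,R-a]$, put

$$F(t)=-2\int_{t'>t}(t/t')^q\lambda(dt').$$

In polar coordinates,

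$$\partial(Fe^{-iq\theta})=\tfrac12(F'-qF/t)e^{-i(q+1)\theta}=\lambda\,e^{-i(q+1)\theta}.$$

This holds in distributions on the plane, since $F$ is bounded. The function $F$ vanishes for $t>R-a$ and satisfies

$$\sup|F|\le2\|\lambda\|,\qquad\int|F|\,dt\le\frac{2R\|\lambda\|}{q+1}.$$

Start from $\lambda_j$ and apply this construction with $q=j-1,\dots,j-N$. Use the integral bound in the first $N-1$ steps and the supremum bound in the last. We obtain $v_j$, supported in $B_0$, with

$$\partial^Nv_j=\mathcal T(m_je^{-ij\theta}),\qquad|v_j|\le Cak\,j^{-N}.$$

Since $N\ge2$, the sum over $j=k,3k,\dots$ converges uniformly and gives (13).

*Step 3: construct the psfs.* Let $K$ be a fixed smooth radial density rescaled to $B(0,r/2)$. The function $\partial^NK$ is $\bar u^N$ times a radial function. It is therefore $N$-fold symmetric, with integral zero and $L^1$ norm at most $Cr^{-N}$. Define

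$$\kappa_y=\pi_y*K+\operatorname{Re}\{v(y)\,\partial^NK\}.$$

This function is $N$-fold symmetric, is supported in $B(0,r)$, and has integral zero. It vanishes for $y\notin B_0$. For small $\eta$,

$$\|\kappa_y\|_1\le C\eta+Cak^{1-N}r^{-N}\le C\eta\le2.$$

By (12) and (13), $\int\kappa_y(\cdot-y)\,dy=m*K$.

Use (7) to write $\kappa_y=g_y^--g_y^+$, so that $g_y^\pm=K$ outside $B_0$. Blur $\mathbf 1_{D_\pm}$ by $g^\pm$. The two blurred images differ by

$$m*K-\int\kappa_y(\cdot-y)\,dy=0.\qquad∎$$

***Proof of Theorem 2(c).*** Put $k_0=\lceil2\log n\rceil$ and $k=\lceil4ek_0/r\rceil$, so that $a\asymp\psi_\infty$. Let $g$ be the $k_0$-fold convolution of the uniform density on $B(0,r/k_0)$.

The Fourier transform of the uniform density on the unit disc is $2J_1(|\xi|)/|\xi|$, where the Bessel function satisfies $|J_1|\le1$. Hence $|\hat g(\xi)|\le e^{-k_0}$ for $|\xi|\ge k/2$.

By (11), $m$ is orthogonal to all polynomials of degree less than $k$. It is supported in $B(0,1/5)$. So, for $|\xi|\le k/2$,

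$$|\hat m(\xi)|\le(k/10)^k/k!\le e^{-k}.$$

Plancherel's identity gives

$$\|m*g\|_2^2\le C(k^2e^{-2k}+e^{-2k_0})\le Cn^{-4}.$$

By the Cauchy–Schwarz inequality on each pixel, the Kullback–Leibler divergence between the two data distributions is at most $n^2\|m*g\|_2^2/(2\sigma^2)$. This tends to zero, so their total variation distance is at most $1/3$ for large $n$. The events $\{d(\tilde D,D_\pm)<a\}$ are disjoint. At least one of them therefore fails with probability at least $1/3$ under its own hypothesis. ∎

***Proof of Proposition 1.*** (a) Take $k=\lceil r^{-2/(\beta+1)}\rceil$ in (11). The $j$th angular Fourier coefficient of $z\mapsto\log|p-z|$ is $O(1/j)$, uniformly in $p$ and $|z|$. The potential $U$ of $m$ therefore satisfies

$$|U|\le C\sum_{j=k,3k,\dots}ak/j^2\le Ca/k\le C\eta r^2.$$

Apply Lemma 3 on the whole plane with $w=U$.

(b) Let $r\le s\le s_0$ and $h\in\mathcal H(x,s)$. Put $F_u(z)=h(z)g(u;z)$, so that $F_u=F_{-u}$. Then

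$$\int hb-\int hf=\frac12\iint f(y)\{F_u(y+u)+F_u(y-u)-2F_u(y)\}\,du\,dy.$$

Only $y\in B(x,2s)$ contributes, and $\int\sup\|\nabla^2F_u\|\,du\le Cs^{-2}$. So the right side is $O(r^2)$. Since $0\le b\le L$, the pixel and noise terms are bounded as in the proof of Theorem 1(a). Thus $T(f;x,s)\le As^{\beta+1}$ for $C\ell_n(x)\le s\le s_0$, and the rest of that proof applies.

(c) Let $R'^2=R^2+r^2/6$. Apply no blur at points $x$ outside the annulus $R<|x|\le R'$. For $x$ in the annulus, $t\in\{r/2,r\}$ and $\bar R\in\{R,R'\}$, the fraction of the circle of radius $t$ about $x$ that lies in $B(0,\bar R)$ is

$$\frac1\pi\arccos\frac{|x|^2+t^2-\bar R^2}{2|x|t}.$$

The argument of the arccosine is at least $5r/(12|x|)$ for $(t,\bar R)=(r,R')$. It is at most $5r/(12|x|)$ for $(t,\bar R)=(r/2,R)$. So the second fraction is at least the first.

For the larger disc, use the uniform distribution on the circle of radius $r$. For the smaller disc, mix the uniform distribution on the circle of radius $r/2$ with the unit mass at zero, which contributes the value 0. A suitable mixing weight makes the two blurred values equal at $x$. ∎
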